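# A short proof of the large deviation principle for $U$- and $V$-empiricals in the $\tau$ topology

Claude

*Autonomous unpublished manuscript*

**Abstract**

For i.i.d. observations in an arbitrary measurable space and a fixed order $m$, we give a short, self-contained proof of the large deviation principle in the $\tau$ topology for $U$- and $V$-empirical measures and for their images under a measurable kernel. The result is known: Serfling and Wang (1998) proved it for separable metric spaces, and Eichelsbacher and Schmock (2002) for general measurable spaces. The present proof uses no earlier large deviation principle, not even Sanov's theorem. It also needs no exponential approximation of kernels and no projective limit theorem. Each level set of the rate function is cut out of the compact space of finitely additive probabilities by two families of closed conditions. Hoeffding's exponential inequality controls the first family with exactly the right exponent, and the empirical measures satisfy the second up to a deterministic error $O(1/n)$.

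*AMS subject classifications.* 60F10, 62E20.

*Key words and phrases.* Large deviations, $U$-empirical measures, $V$-empirical measures, Sanov theorem, finitely additive measures, $\tau$ topology.

## 1 Introduction

By the law of large numbers, the empirical measure
$$L_n=n^{-1}\sum_{i=1}^n\delta_{X_i}$$
of an i.i.d. sample is unlikely to be far from the sampling distribution. The theorem of Sanov (1957) says that the exponential rate of such a deviation is a relative entropy. Groeneboom, Oosterhoff, and Ruymgaart (1979) proved this in the topology of setwise convergence, and de Acosta (1994) did so on an arbitrary measurable space. For background see [3, §6.2], and for a short proof see Csiszár (2006).

The main theorem of Serfling and Wang (1998) [12, Thm. 3.1] is the corresponding result for the empirical measure of the $m$-tuples of a sample. It does not follow from Sanov's theorem by contraction, because $Q\mapsto Q^m$ is in general discontinuous for setwise convergence (see [3, Exercise 7.3.18]). Our purpose is to prove it directly.

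We first fix the setting. Write $\mu(f)=\int f\,d\mu$ and $\|f\|=\sup|f|$, and for a rate function $I$ write $I(A)=\inf_A I$.

**Definition 1.1** Let $Z_n$ be random elements of a space carrying a topology and a $\sigma$-field. They satisfy the *large deviation principle* (LDP) with rate function $I\ge 0$ if $\{I\le a\}$ is compact for every $a<\infty$ and, for every measurable $A$,
$$-I(\operatorname{int}A)\le\liminf_{n\to\infty}n^{-1}\log\Pr(Z_n\in A)\le\limsup_{n\to\infty}n^{-1}\log\Pr(Z_n\in A)\le-I(\operatorname{cl}A).$$

For a measurable space $(S,\mathcal S)$, let $B(S)$ denote the bounded measurable real functions and $\mathcal P(S)$ the probability measures. The maps $\mu\mapsto\mu(f)$, $f\in B(S)$, generate the *$\tau$ topology* and the $\sigma$-field $\mathcal B_\tau$ on $\mathcal P(S)$. Spaces of probability measures always carry $\mathcal B_\tau$, and powers of $S$ carry the product $\sigma$-field.

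The relative entropy is $K(Q,P)=Q(\log (dQ/dP))$ if $Q\ll P$, and $\infty$ otherwise. It is nonnegative, it vanishes only for $Q=P$, and it satisfies $K(Q^n,P^n)=nK(Q,P)$.

Let $X_1,X_2,\dots$ be i.i.d. with law $P\in\mathcal P(S)$, and fix $m\ge1$. For $n\ge m$ the *$U$-* and *$V$-empirical measures* are
$$\hat G_n=\frac{(n-m)!}{n!}\sum_{i_1,\dots,i_m\text{ distinct}}\delta_{(X_{i_1},\dots,X_{i_m})},\qquad \tilde G_n=L_n^m=n^{-m}\sum_{i_1,\dots,i_m}\delta_{(X_{i_1},\dots,X_{i_m})},$$
with indices in $\{1,\dots,n\}$. A measurable kernel $h$ from $S^m$ to a measurable space $Y$ gives the *kernel-type* empiricals $\hat H_n=\hat G_n\circ h^{-1}$ and $\tilde H_n=\tilde G_n\circ h^{-1}$. We regard all four as measurable functions on $(S^n,P^n)$.

Serfling and Wang take $S$ to be a separable metric space and build on Eichelsbacher and Löwe (1995). Their proof has four stages.

1. Sanov's theorem and a comparison principle give the LDP in the weak topology.
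2. Lusin's theorem and an approximate contraction principle give the LDP for vector-valued $U$- and $V$-statistics with measurable kernels.
3. The Vitali–Hahn–Saks theorem gives $\tau$-compactness of the level sets.
4. A projective limit argument assembles the finite-dimensional LDP's.

Products of empirical measures in the $\tau$ topology were also studied by Eichelsbacher (1997). Eichelsbacher and Schmock (2002) proved the LDP on arbitrary measurable spaces, and also in finer topologies generated by certain unbounded kernels. More recently, Liu and Wu (2020, Lemmas 3.5–3.7) proved a joint LDP for $L_n$ and finitely many $U$-statistics on a Polish space. They too combine Sanov's theorem with exponential approximation by continuous kernels.

In [12] and [10], an exponential moment bound for $U$-statistics serves to control approximation errors. Our observation is that Hoeffding's form of this bound already gives the exact rate. It yields the convex function $m^{-1}K(\mu,P^m)$, which equals $K(Q,P)$ at $\mu=Q^m$. All other $\mu$ are excluded by a deterministic identity on rectangles. None of the four stages is then needed. Apart from elementary measure theory, we use only the theorems of Tychonoff and Radon–Nikodym.

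Section 2 contains three short lemmas, and Section 3.1 proves the theorem. Remarks 3.1 identify the ingredients taken from earlier work. Sections 3.2 and 3.3 record consequences for $L_n$ and for statistical functionals.

## 2 Preliminary results

Throughout, $G_n$ stands for either $\hat G_n$ or $\tilde G_n$.

A *mean* on a measurable space $E$ is a linear functional $\mu$ on $B(E)$ such that $\inf f\le\mu(f)\le\sup f$ for all $f$. The set function $\mu(B)=\mu(1_B)$ is then a finitely additive probability.

Let $\mathcal M$ be the set of means on $S^m$, with the topology of pointwise convergence. It is a closed subset of $\prod_f[\inf f,\sup f]$, so it is compact by Tychonoff's theorem. It contains $\mathcal P(S^m)$, on which it induces the $\tau$ topology.

For $f\in B(S^m)$ and for a measurable rectangle $R=B_1\times\dots\times B_m$, define continuous functions on $\mathcal M$ by
$$\Lambda_f(\mu)=\mu(f)-\log P^m(e^f),\qquad D_R(\mu)=\mu(R)-\prod_{i=1}^m\mu(B_i\times S^{m-1}).$$

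### 2.1 Two estimates for $U$- and $V$-empiricals

**Lemma 2.1** *(a) For every measurable rectangle $R$ and every sample, $|D_R(G_n)|\le m^2/n$.*

*(b) For every $f\in B(S^m)$ and $b>0$,*
$$\limsup_{n\to\infty}n^{-1}\log P^n\big(\Lambda_f(G_n)>mb\big)\le-b.$$

**Proof.** The proportion of $m$-tuples of indices that contain a repetition is at most $\binom m2/n$. Hence
$$|\hat G_n(f)-\tilde G_n(f)|\le m^2\|f\|/n.\tag{1}$$
The first marginal of $G_n$ is $L_n$, so $D_R(G_n)=G_n(R)-\tilde G_n(R)$. This gives (a).

For (b) we use the averaging device of Hoeffding (1963, §5). Let $k=\lfloor n/m\rfloor$. Then $k\hat G_n(f)$ is the average, over all permutations $\sigma$ of $\{1,\dots,n\}$, of
$$\sum_{j=0}^{k-1}f(X_{\sigma(jm+1)},\dots,X_{\sigma(jm+m)}).$$
Each such sum has $k$ i.i.d. terms, so convexity of the exponential gives $Ee^{k\hat G_n(f)}\le (P^m(e^f))^k$. Together with (1), this gives $Ee^{k\Lambda_f(G_n)}\le e^{m\|f\|}$. By Markov's inequality the probability in (b) is at most $e^{m\|f\|-kmb}$, and $km/n\to1$. $\square$

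### 2.2 The level sets

The next lemma is the Donsker–Varadhan variational formula, in its standard extension to linear functionals (cf. [3, §6.2]). We include the proof.

**Lemma 2.2** *Let $\pi$ be a probability measure and $\mu$ a mean on a measurable space $E$, and let $0\le c<\infty$. Then $\mu$ is a probability measure with $K(\mu,\pi)\le c$ if and only if*
$$\mu(f)\le c+\log\pi(e^f)\quad\text{for all }f\in B(E).\tag{2}$$
*In that case, for all measurable $B$ and all $t\ge0$,*
$$t\,\mu(B)\le c+\log\big(1+e^t\pi(B)\big).\tag{3}$$

**Proof.** Suppose $K(\mu,\pi)\le c$, and let $g=d\mu/d\pi$. Jensen's inequality gives (2):
$$\mu(f)-K(\mu,\pi)=\mu\big(\log(e^f/g)\big)\le\log\mu(e^f/g)\le\log\pi(e^f).$$

Conversely, assume (2). Taking $f=t1_B$ gives (3). If $\pi(B_j)\to0$, then (3) gives $\limsup_j\mu(B_j)\le c/t$ for every $t>0$, so $\mu(B_j)\to0$. Thus the set function $\mu$ is countably additive and $\mu\ll\pi$. Since simple functions are uniformly dense in $B(E)$, the mean $\mu$ is integration against this measure.

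Let $g=d\mu/d\pi$, and let $f_j$ be $\log g$ truncated to $[-j,j]$. Since $e^{f_j}\le1+g$, dominated convergence gives $\pi(e^{f_j})\to1$. Monotone convergence for the positive and negative parts gives $\mu(f_j)\to K(\mu,\pi)$; the negative part is finite because $g\log g\ge-1/e$. Hence (2) yields $K(\mu,\pi)\le c$. $\square$

For $0\le a<\infty$, put
$$\Gamma_a=\{Q^m:\ Q\in\mathcal P(S),\ K(Q,P)\le a\}.$$

**Lemma 2.3** *We have*
$$\Gamma_a=\{\mu\in\mathcal M:\ \Lambda_f(\mu)\le ma\text{ for all }f,\ \ D_R(\mu)=0\text{ for all }R\}.$$
*In particular, $\Gamma_a$ is closed in $\mathcal M$, and hence $\tau$-compact.*

**Proof.** By Lemma 2.2, the conditions on $\Lambda_f$ say that $\mu$ is a probability measure with $K(\mu,P^m)\le ma$. A probability measure is determined by its values on rectangles. So the conditions on $D_R$ then say that $\mu=Q^m$, where $Q$ is the first marginal of $\mu$. Finally, $K(Q^m,P^m)=mK(Q,P)$. $\square$

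## 3 LDP's for empirical measures and their functionals

### 3.1 The LDP for $U$- and $V$-empiricals

**Theorem 3.1** *Let $(S,\mathcal S)$ be any measurable space, let $m\ge1$, and let $X_1,X_2,\dots$ be i.i.d. with law $P\in\mathcal P(S)$.*

*(i) Both $\hat G_n$ and $\tilde G_n$ satisfy the LDP on $(\mathcal P(S^m),\mathcal B_\tau)$ in the $\tau$ topology, with rate function*
$$J(\mu)=\begin{cases}K(Q,P)&\text{if }\mu=Q^m\text{ for some }Q\in\mathcal P(S),\\ \infty&\text{otherwise.}\end{cases}$$

*(ii) Let $h$ be a measurable map from $S^m$ to any measurable space $Y$. Both $\hat H_n$ and $\tilde H_n$ satisfy the LDP on $(\mathcal P(Y),\mathcal B_\tau)$ in the $\tau$ topology, with rate function*
$$J_h(\nu)=\inf\{K(Q,P):\ Q^m\circ h^{-1}=\nu\}.$$

**Proof.** (i) The level sets of $J$ are the sets $\Gamma_a$, which are compact by Lemma 2.3. Let $A\in\mathcal B_\tau$.

*Upper bound.* It suffices to show that, for $0\le a<\infty$,
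$$\operatorname{cl}A\cap\Gamma_a=\emptyset\quad\Longrightarrow\quad\limsup_{n\to\infty}n^{-1}\log P^n(G_n\in A)<-a.\tag{4}$$
Let $\bar A$ be the closure of $A$ in $\mathcal M$. Since $\bar A\cap\mathcal P(S^m)=\operatorname{cl}A$, the compact set $\bar A$ also misses $\Gamma_a$. By Lemma 2.3 it is covered by the open sets
$$\{\Lambda_f>mb\}\quad(f\in B(S^m),\ b>a)\qquad\text{and}\qquad\{|D_R|>\varepsilon\}\quad(R\text{ a rectangle},\ \varepsilon>0),$$
and hence by finitely many of them. By Lemma 2.1(a), for large $n$ no value of $G_n$ lies in a chosen set of the second kind. By Lemma 2.1(b), $G_n$ lies in a chosen set of the first kind with probability at most $e^{-nb+o(n)}$, where $b>a$. Summing over the finite cover proves (4).

*Lower bound.* Let $Q^m\in\operatorname{int}A$ with $K(Q,P)<\infty$, and put $A_n=\{G_n\in A\}\subset S^n$. Apply (4) to the complement of $A$, with $a=0$ and with $Q$ in place of $P$. The level set is then the single point $Q^m$, so $Q^n(A_n)\to1$. Since $Q^n\ll P^n$, we also have $P^n(A_n)>0$ for large $n$.

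Now use (3) with $\mu=Q^n$, $\pi=P^n$, $B=A_n$ and $t=-\log P^n(A_n)$:
$$-Q^n(A_n)\log P^n(A_n)\le nK(Q,P)+\log2.$$
Thus $\liminf n^{-1}\log P^n(A_n)\ge-K(Q,P)$. Optimizing over $Q$ proves the lower bound.

(ii) This is the usual contraction argument. The map $\lambda(\mu)=\mu\circ h^{-1}$ is continuous and measurable, because $\lambda(\mu)(g)=\mu(g\circ h)$. For measurable $A\subset\mathcal P(Y)$, the set $\lambda^{-1}(A)$ lies between the open set $\lambda^{-1}(\operatorname{int}A)$ and the closed set $\lambda^{-1}(\operatorname{cl}A)$. Since $J_h(C)=J(\lambda^{-1}C)$ for every set $C$, both bounds follow from (i). Finally, $\{J_h\le a\}=\bigcap_{b>a}\lambda(\Gamma_b)$ is an intersection of compact sets in a Hausdorff space, so it is compact. $\square$

**Remarks 3.1** (i) Taking $S$ to be a separable metric space with its Borel $\sigma$-field gives both parts of [12, Thm. 3.1]. Taking $m=1$ gives Sanov's theorem in the form of [2]. In that case $D_R\equiv0$. The only extra steps for general $m$ are inequality (1), Hoeffding's averaging, and the conditions $D_R=0$.

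(ii) The discontinuity of $Q\mapsto Q^m$ causes no difficulty, because the product structure is tested only on rectangles, where it is a closed condition. It is extended to all measurable sets only after the conditions on $\Lambda_f$ have forced countable additivity.

(iii) The separate devices are classical.

- Lemma 2.1(b) is Hoeffding's inequality [9], and (1) is the usual comparison of $U$- and $V$-statistics.
- Passing from measures to linear functionals, and recovering countable additivity from an entropy bound, is standard in proofs of Sanov's theorem in the $\tau$ topology ([2], [3, §6.2]).
- Covering a compact set by half-spaces is the usual route to a convex upper bound [3, §4.5].
- Deriving a lower bound from (3) and a law of large numbers is the familiar entropy argument (see, e.g., [13, §3.1]).
- The description of $\Gamma_a$ as the set of measures $Q^m$ with $K(Q^m,P^m)\le ma$ appears in [12, Lemma 3.2], where it is used for compactness.

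Our contribution is to describe $\Gamma_a$ inside $\mathcal M$, as in Lemma 2.3, and to read off the nonconvex upper bound from that description. We know of no earlier proof along these lines. We have, however, made a detailed comparison only with the proofs in [10] and [12], and not with those in [4] and [6].

(iv) The finer topologies of [6], and the LDP's for $U$-statistics with unbounded kernels in [12, §2.2], are separate results that we do not reprove. The kernel $h$ in Theorem 3.1(ii) needs no boundedness or moment condition.

### 3.2 A consequence for the classical empirical measure

Following [12], let $\tau_m$ be the topology on $\mathcal P(S)$ generated by the maps $Q\mapsto Q^m(f)$, $f\in B(S^m)$. These topologies increase with $m$. Let $\tau_\infty$ be the topology generated by their union.

The next statement is Conjecture 3.1 of [12], and it contains Corollary 3.1 of that paper. A process-level LDP already appears in [6], so we claim no priority for it.

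**Corollary 3.1** *In the setting of Theorem 3.1, $L_n$ satisfies the LDP on $(\mathcal P(S),\mathcal B_\tau)$ in the $\tau_\infty$ topology, with rate function $K(\cdot,P)$.*

**Proof.** With the topology $\tau_m$, the set $C_a=\{Q:K(Q,P)\le a\}$ is homeomorphic to $\Gamma_a$, so it is compact. Since $\tau_1$ is coarser and Hausdorff, $\tau_m=\tau_1$ on $C_a$ for every $m$. Hence $\tau_\infty=\tau_1$ on $C_a$, and $C_a$ is $\tau_\infty$-compact.

Consider the sets $\{Q:Q^m\in W\}$, where $m\ge1$ and $W\subset\mathcal P(S^m)$ is open and measurable. They form a base for $\tau_\infty$. This base is closed under finite unions, since $m$ can be increased by adding dummy variables.

Let $A\in\mathcal B_\tau$. If $\operatorname{cl}A$ misses $C_a$, then by compactness one such set contains $C_a$ and misses $A$. Thus $\Gamma_a\subset W$ and $\{L_n\in A\}\subset\{\tilde G_n\notin W\}$, and (4) gives the upper bound.

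If $Q\in\operatorname{int}A$, then one such set contains $Q$ and lies in $A$. Thus $Q^m\in W$ and $\{\tilde G_n\in W\}\subset\{L_n\in A\}$, and Theorem 3.1(i) gives the lower bound. $\square$

### 3.3 A consequence for statistical functionals

For completeness we deduce the form of the result used in statistical applications ([12, Thm. 3.2], which follows [7]).

**Corollary 3.2** *Let $F_n$ satisfy the LDP with rate function $I$, as do the empiricals above. Let $T$ be a continuous and measurable functional with values in $[-\infty,\infty]$, and put $\beta(t)=I(\{T\ge t\})$. If $\beta$ is right-continuous at $r\in\mathbb R$ and $a_n\to0$, then*
$$\lim_{n\to\infty}n^{-1}\log\Pr\big(T(F_n)\ge r+a_n\big)=-\beta(r).$$

**Proof.** Fix $\varepsilon>0$. For large $n$, the set $\{T\ge r+a_n\}$ lies between the open set $\{T>r+\varepsilon\}$ and the closed set $\{T\ge r-\varepsilon\}$. So every limit point of the sequence lies between $-\beta(r+2\varepsilon)$ and $-\beta(r-\varepsilon)$.

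It remains to check that the nondecreasing function $\beta$ is left-continuous at $r$. If $a<\beta(r)$, then $T<r$ on the compact set $\{I\le a\}$. Hence $T<r-\varepsilon$ there for some $\varepsilon>0$, and so $\beta(r-\varepsilon)\ge a$. $\square$

## References

[1] Csiszár, I. (2006). A simple proof of Sanov's theorem. *Bull. Braz. Math. Soc.* **37**, 453–459.

[2] de Acosta, A. (1994). On large deviations of empirical measures in the $\tau$-topology. *J. Appl. Probab.* **31A**, 41–47.

[3] Dembo, A. and Zeitouni, O. (1993). *Large Deviations Techniques and Applications.* Jones and Bartlett, Boston. Second edition, Springer, 1998.

[4] Eichelsbacher, P. (1997). Large deviations for products of empirical probability measures in the $\tau$-topology. *J. Theoret. Probab.* **10**, 903–920.

[5] Eichelsbacher, P. and Löwe, M. (1995). A large deviation principle for $m$-variate von Mises-statistics and $U$-statistics. *J. Theoret. Probab.* **8**, 807–824.

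[6] Eichelsbacher, P. and Schmock, U. (2002). Large deviations of $U$-empirical measures in strong topologies and applications. *Ann. Inst. H. Poincaré Probab. Statist.* **38**, 779–797.

[7] Groeneboom, P., Oosterhoff, J. and Ruymgaart, F. H. (1979). Large deviation theorems for empirical probability measures. *Ann. Probab.* **7**, 553–586.

[8] Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**, 293–325.

[9] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

[10] Liu, W. and Wu, L. (2020). Large deviations for empirical measures of mean-field Gibbs measures. *Stochastic Process. Appl.* **130**, 503–520. arXiv:1804.02071.

[11] Sanov, I. N. (1957). On the probability of large deviations of random variables (in Russian). *Mat. Sb.* **42**, 11–44.

[12] Serfling, R. and Wang, W. (1998). Large deviation results for $U$- and $V$-statistics and $U$- and $V$-empiricals. Manuscript, December 1998.

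[13] Yu, L. (2022). The entropy method in large deviation theory. arXiv:2210.13121.
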